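# The computational price of wild data for selective classification with out-of-distribution detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain should do so on hard inliers and on outliers. Labelled outliers are scarce, so recent methods for *selective classification with out-of-distribution detection* (SCOD) train on *wild* data: unlabelled deployment traffic of which a small fraction $\varepsilon$ is outlying. We determine what such data is worth to an efficient learner when inliers and outliers are linearly separable with margin $\gamma$.

With unlimited computation, $\tilde O(\gamma^{-2}\varepsilon^{-1})$ inliers and wild samples give any fixed detection error. In polynomial time, $O(\gamma^{-2}\varepsilon^{-2})$ of each suffice, as do $O(\gamma^{-2}\varepsilon^{-1})$ annotations of wild samples. Our main theorem shows that there is no third option. Assume that learning with errors (LWE) is hard, and let $\varepsilon\to0$ with $\gamma$ polynomially related to $\varepsilon$. Suppose the smaller sample and the number of annotations both fall short of the polynomial-time bounds by a fixed power of $\varepsilon$. Then every polynomial-time learner is, on some instance, asymptotically no better than rejecting at random. In the same regime, we obtain the optimal exponents for the sample size needed to efficiently learn margin halfspaces with random classification noise.

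## 1 Introduction

A deployed classifier meets inputs from its training distribution $\mathbb P_{\rm in}$, some of them ambiguous, and inputs from a different distribution $\mathbb P_{\rm out}$. SCOD asks for a rule that abstains on both the ambiguous in-distribution (ID) inputs and the out-of-distribution (OOD) ones [24].

Narasimhan, Menon, Jitkrittum and Kumar [18] showed that the Bayes-optimal rule combines the largest class probability with the density ratio of the two distributions. They estimate this ratio from wild data, following Katz-Samuels et al. [16], and identify the quality of the estimate as a limitation of their plug-in approach. Some extra data or assumption is unavoidable, because SCOD is not distribution-free learnable from inliers alone [12].

Wild data is attractive because it is plentiful and contains the outliers that actually occur. Those outliers, however, may be rare. If they form a fraction $\varepsilon$ of the traffic, the general bounds of Blanchard et al. [4] require on the order of $\varepsilon^{-2}$ wild samples, and as many clean inliers. This rate is natural when the two distributions overlap heavily. When a good representation separates them, one hopes to pick the outliers out of the wild sample and pay only $\varepsilon^{-1}$. Recent filtering methods extract outliers under additional distributional conditions [1, 10]. Does separation alone make the rate $\varepsilon^{-1}$ attainable?

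We show that it does statistically, but not computationally. Our contributions, summarised in Table 1, are:

1. For linearly separated inliers and outliers, we give three learners built from standard tools: an inefficient one, an efficient one, and an efficient one that uses annotations (§3). None needs to know the mixing proportion.
2. Under LWE, and for polynomially related parameters, we prove that the two efficient learners are jointly optimal up to arbitrarily small polynomial factors (Theorem 4.1). The bound covers every polynomial-time algorithm, whatever its architecture or loss. It holds even if one of the two samples has arbitrary polynomial size and annotations are chosen adaptively.
3. We deduce lower bounds for the SCOD risk, with and without an abstention budget, and for learning halfspaces with random classification noise (§4.2).

**Table 1.** Data sufficient for detection error $\delta$, where $\theta=\varepsilon\delta$. Under the conditions of Theorem 4.1, a polynomial-time learner with error $\delta/2$ needs the resources in one of the last two rows, up to a factor $\theta^\eta$ for any fixed $\eta>0$.

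| Computation | Clean inliers | Wild samples | Annotations |
|---|---|---|---|
| Unlimited | $\tilde O(\gamma^{-2}\theta^{-1})$ | $\tilde O(\gamma^{-2}\theta^{-1})$ | none |
| Polynomial time | $O(\gamma^{-2}\theta^{-2})$ | $O(\gamma^{-2}\theta^{-2})$ | none |
| Polynomial time | none | $O(\gamma^{-2}\theta^{-1})$ | $O(\gamma^{-2}\theta^{-1})$ |

## 2 Background and notation

Inputs lie in the unit ball of $\mathbb R^D$, and may be thought of as fixed embeddings. Inliers carry labels in $[L]$. We write $\mathbb P_{\rm in}$ for both the labelled inlier distribution and its marginal on inputs.

**SCOD.** A rejector $r$ outputs $1$ to abstain and $0$ otherwise. Its false positive and false negative rates are
$$\mathrm{fp}(r)=\mathbb P_{\rm in}(r(x)=1),\qquad \mathrm{fn}(r)=\mathbb P_{\rm out}(r(x)=0).$$
We call $\mathrm{fp}+\mathrm{fn}$ the *detection error*. A rejector that ignores its input has detection error $1$.

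Given nonnegative costs with $c_{\rm in}+c_{\rm out}\le1$, the SCOD risk [18] of a classifier $h$ and rejector $r$ is
$$L_{\rm scod}(h,r)=\underbrace{(1-c_{\rm in}-c_{\rm out})\,\mathbb P_{\rm in}(y\ne h(x),\,r(x)=0)+c_{\rm in}\,\mathrm{fp}(r)}_{L_{\rm sc}(h,r)}+c_{\rm out}\,\mathrm{fn}(r).$$
The part $L_{\rm sc}$ is the classical selective classification risk.

**Wild data.** The wild distribution is
$$\mathbb P_{\rm mix}=(1-\varepsilon)\mathbb P_{\rm in}+\varepsilon\mathbb P_{\rm out},\qquad \varepsilon\in(0,1/2].$$
Thus $\varepsilon=1-\pi_{\rm mix}$ in the notation of [18]. A learner receives $n$ labelled draws from $\mathbb P_{\rm in}$ and $m$ unlabelled draws from $\mathbb P_{\rm mix}$, all independent. It may adaptively select $\ell$ wild samples for *annotation*. An annotation reveals whether the sample is an outlier and, if not, its label.

**Separation.** An instance is *$\gamma$-separated* if some unit vector $w^*$ satisfies $\langle w^*,x\rangle\le-\gamma$ almost surely under $\mathbb P_{\rm in}$, and $\langle w^*,x\rangle\ge\gamma$ almost surely under $\mathbb P_{\rm out}$. This is a favourable case for SCOD. A linear rejector detects outliers perfectly, and every training point is "strictly inlier" in the sense of Assumption (A2) of [18].

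**Computation.** In the lower bound, a *polynomial-time learner* is any procedure whose training, together with prediction on one test input, is computed by a randomised circuit of size $\mathrm{poly}(D,1/\gamma,1/\theta)$. In particular, $n$ and $m$ are polynomially bounded. The hard inputs have rational coordinates of $O(\log(1/\theta))$ bits. The learner may know all the parameters, and its rejector need not be linear.

**Learning with errors.** Let $\chi_\lambda$ be the discrete Gaussian of width $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. For a uniform secret $c\in\mathbb Z_q^\lambda$, an LWE sample is $(b,\langle b,c\rangle+e)$, with $b\in\mathbb Z_q^\lambda$ uniform and $e\sim\chi_\lambda$. Call LWE *$S$-hard* if, for all large $\lambda$ and all primes $q\le S(\lambda)$, no circuit of size $S(\lambda)$ distinguishes LWE samples from uniform ones with advantage above $1/S(\lambda)$.

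The *LWE assumption* is that LWE is $S$-hard for every polynomial $S$. This is the standard polynomial-modulus assumption of Regev [21], against non-uniform adversaries. The *subexponential LWE assumption* takes $S(\lambda)=2^{\lambda^\sigma}$ for some $\sigma\in(0,1)$.

**Contrast with known lower bounds.** Cryptographic gaps between sample complexity and efficient sample complexity go back to Decatur et al. [7], for specially designed classes. Daniely et al. [6] proved a gap for agnostically learning halfspaces over sparse vectors, assuming that random formulas are hard to refute. LWE also implies superpolynomial hardness of learning halfspaces with Massart or agnostic noise [9, 23]. Our problem is solvable in polynomial time, so a reduction has to stop working at the right polynomial sample size.

The closest result we know is due to Diakonikolas et al. [8]. For $\gamma$-margin halfspaces with random classification noise and excess error $\alpha$, they give an efficient learner using $\tilde O(\gamma^{-2}\alpha^{-2})$ samples. They also give a lower bound of $\tilde\Omega(\gamma^{-1/2}\alpha^{-2})$ for statistical query algorithms and low-degree tests. Corollary 4.3 applies to all polynomial-time algorithms and closes the gap in the exponent of $\gamma$.

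## 3 SCOD from wild data: what is achievable

We first isolate the part of SCOD for which wild data is needed.

**Lemma 3.1.** *For any classifier $h$ and rejectors $r_{\rm sc},r$,*
$$L_{\rm scod}(h,\max\{r_{\rm sc},r\})-\inf L_{\rm scod}\le L_{\rm sc}(h,r_{\rm sc})-\inf L_{\rm sc}+c_{\rm in}\mathrm{fp}(r)+c_{\rm out}\mathrm{fn}(r).$$

An accurate detector therefore turns any selective classifier into a SCOD rule with nearly the same regret. We shall control the quantity
$$\mathrm{err}(r)=\mathrm{fp}(r)+\varepsilon\,\mathrm{fn}(r).$$
If $\mathrm{err}(r)\le\theta=\varepsilon\delta$, the detection error is at most $\delta$.

### 3.1 Choosing a rejector without the mixing proportion

The following lemma is an instance of the usual fast-rate argument, in which variance is bounded by excess risk [17].

**Lemma 3.2.** *Fix a separated instance and a finite set $\mathcal G$ of deterministic rejectors. Draw $T$ independent pairs $(x_t,x'_t)\sim\mathbb P_{\rm in}\times\mathbb P_{\rm mix}$, and let $\hat r$ minimise $\sum_t(2r(x_t)-r(x'_t))$ over $\mathcal G$. Then*
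$$\mathbb E\,\mathrm{err}(\hat r)\le4\min_{r\in\mathcal G}\mathrm{err}(r)+\frac{36\ln|\mathcal G|}{T}.$$

### 3.2 Three learners

Write $r_w(x)=\mathbf 1(\langle w,x\rangle>0)$. Algorithm 1 uses a corrected hinge loss, as in learning from noisy labels or from positive and unlabelled data [11, 19].

> **Algorithm 1: loss-based detection from $2T$ inliers and $2T$ wild samples**
>
> 1. For each $\varepsilon'\in\{i/\lceil\sqrt T\rceil:1\le i\le\lceil\sqrt T\rceil\}$, run projected stochastic gradient descent on the unit ball. Start at $0$, use step size $1/(3\sqrt T)$, and at step $t\le T$ use the gradient
> $$x_t\mathbf 1(\langle w,x_t\rangle>-\gamma)-x'_t\mathbf 1(\langle w,x'_t\rangle<\gamma)+(1-\varepsilon')\,x_t\mathbf 1(\langle w,x_t\rangle<\gamma).$$
> 2. Let $\mathcal G$ contain $r_{\bar w}$ for the average iterate $\bar w$ of each run.
> 3. Select from $\mathcal G$ by Lemma 3.2, using the remaining $T$ pairs.

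**Theorem 3.3.** *On every $\gamma$-separated instance, the following guarantees hold without knowledge of $\varepsilon$.*

*(a) With $n=m=2T$ and $\ell=0$, an exhaustive search achieves*
$$\mathbb E\,\mathrm{err}(\hat r)\le\frac{8+36\ln(4T+1)}{\gamma^2T}.$$

*(b) With $n=m=2T$ and $\ell=0$, Algorithm 1 achieves $\mathbb E\,\mathrm{err}(\hat r)\le56/(\gamma\sqrt T)$.*

*(c) With $m=\ell\ge1$, a uniformly random iterate of the perceptron on the annotated sample achieves $\mathbb E\,\mathrm{err}(\hat r)\le2/(\gamma^2\ell)$.*

By (a) and (c), unlimited computation lets a clean sample stand in for annotation of the whole wild sample, at a logarithmic cost. The efficient rate (b) is quadratically worse. We now show that this loss is unavoidable.

## 4 The limits of polynomial-time SCOD

### 4.1 Main result

**Theorem 4.1.** *Assume LWE. Fix $\eta\in(0,1)$, constants $0<a_1\le a_2$, and a polynomial-time learner. Let $\varepsilon\in(0,1/2]$, $\delta\in(0,1]$ and $\gamma$ vary so that*
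$$\theta=\varepsilon\delta\to0,\qquad\theta^{a_2}\le\gamma\le\theta^{a_1}.$$
*Suppose that*
$$\min\{n,m\}\le\gamma^{-2}\theta^{-2+\eta}\qquad\text{and}\qquad\ell\le\gamma^{-2}\theta^{-1+\eta}.\tag{1}$$
*Then there is a $\gamma$-separated instance in dimension $\lceil\gamma^{-2}\rceil$, with outlier fraction $\varepsilon$ and a single inlier label, on which*
$$\mathbb E\,[\mathrm{fp}(\hat r)+\mathrm{fn}(\hat r)]\ge(1-o(1))\,\delta.$$
*Under subexponential LWE, the condition $\gamma\le\theta^{a_1}$ can be relaxed to $\gamma\le(\log_2(1/\theta))^{-C_0}$, where $C_0$ depends only on $\eta$ and $\sigma$.*

The minimum in (1) matters, because clean inliers are usually the scarce resource. Up to small powers, an efficient learner with $n$ of them can rely on unannotated wild data only when $\varepsilon\gtrsim1/(\gamma\sqrt n)$, however much wild data it reads. An unbounded learner reaches $\varepsilon\approx1/(\gamma^2n)$.

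Some upper limit on $\gamma$ is necessary. For constant $\gamma$, the search in Theorem 3.3(a) itself takes polynomial time.

### 4.2 Implications for SCOD and for noisy halfspaces

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, the instance it provides has the following properties.*

*(a) The Bayes SCOD risk is $0$, while the learner's expected SCOD risk is at least $(1-o(1))\,\delta\min\{c_{\rm in},c_{\rm out}\}$.*

*(b) Let $\delta=1$ and $b_{\rm rej}\ge\varepsilon$. Some linear rejector rejects every outlier and satisfies the budget $\mathbb P_{\rm mix}(r=1)\le b_{\rm rej}$. If the learner satisfies this budget in expectation, it rejects an expected fraction of at most $b_{\rm rej}+o(1)$ of the outliers.*

When $\delta=1$, the bound in (a) is the risk of the better of always rejecting and never rejecting. The bound in (b) is what random rejection achieves. Both apply to every plug-in rule whose density ratio estimate is computed in polynomial time.

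**Corollary 4.3.** *Assume LWE. Fix a noise rate $\beta\in(0,1/2)$, a constant $\eta\in(0,1)$, and $0<a_1\le a_2$. Let $\alpha\to0$ with $\alpha^{a_2}\le\gamma\le\alpha^{a_1}$. No algorithm running in time $\mathrm{poly}(D,1/\gamma,1/\alpha)$ on at most $\gamma^{-2}\alpha^{-2+\eta}$ samples learns all $\gamma$-margin halfspaces with random classification noise $\beta$ to error $\beta+\alpha$ with probability $2/3$. This includes improper algorithms.*

### 4.3 The construction

It suffices to treat $\delta=1$ (Appendix A.3). Put $N=1/\varepsilon$. All statements below are for sufficiently large $N$.

**Overview.** An input encodes an integer matrix $X$, and is an outlier when $Xs=0$ for a secret sign vector $s$. This condition is linear in $X^\top X$.

To manufacture inliers, we take a vector $u$ for which $\langle u,s\rangle$ is far from $0$ modulo $q$, and sample $X$ so that $X^\top\xi\approx u$ for a random $\xi$. This forces $Xs\ne0$. If $\xi$ were uniform, it would impose no other bias on $X$. The sampling works only when $\xi$ avoids a bad set, of measure $p\approx\varepsilon$. Omitting that set multiplies each probability by $1\pm O(p)$, a change that takes about $p^{-2}$ samples to notice. This is the source of the exponent $2$.

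Under LWE, the vectors $u$ can then be replaced by ones for which the test on $\langle u,s\rangle$ needs only a short hash of $s$. That hash says almost nothing about which inputs are outliers. Using several rows with the same secret makes outliers rare while keeping the margin large. Using many independent secrets supplies the factor $\gamma^{-2}$.

Several ingredients are borrowed. Lifting LWE samples to non-modular ones appears in work on continuous LWE [5, 14]. Rejection sampling followed by polynomial features appears in [9, 23]. Replacing a uniform matrix by a lossy one comes from [2, 13], and the boundary argument in Game 5 below comes from [3].

**Parameters.** Let $A=\lceil60/\eta\rceil$ and $d=2\lambda^2$, where the LWE dimension $\lambda$ satisfies
$$\lambda\ge(\log_2N)^2,\qquad d^{2A+6}\le\min\{1/\gamma,\;N^{\eta/20}\}.\tag{2}$$
Under LWE, take $\lambda=\lceil N^\tau\rceil$ for a small enough constant $\tau>0$. Under subexponential LWE, take $\lambda=\lceil(\log_2N)^{2/\sigma}\rceil$, and take $C_0$ large enough. In both cases, for moduli of size $\mathrm{poly}(N)$, circuits of size $\mathrm{poly}(N)$ have LWE advantage $o(1/d)$.

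Let $B=d^A$, and let $k$ be the largest integer with $(2d^2B)^k\le N/2$. Set
$$p=(48d^2/B)^k,\qquad R=2kd^3B^2,\qquad K=\lfloor(4dR\gamma)^{-2}\rfloor.$$
Appendix A.2 verifies that $k,K\ge1$ and
$$p\le N^{-1+\eta/5},\qquad K\ge\gamma^{-2}N^{-\eta/5}.\tag{3}$$
Finally, let $T_0=\lceil N^2\rceil d^2(n+m+1)$, and let $q$ be a prime between $\lceil N\rceil T_0d^2B$ and twice that number. All these integers are at most $\mathrm{poly}(N)$.

**A base distribution.** Let $U_M$ be the law of a sum of $d$ independent uniform elements of $\{-M,\dots,M\}$. Let $\mu_0$ be the law of a $k\times d$ matrix with independent $U_B$ entries. For uniform $s\in\{\pm1\}^d$, put $\rho(X)=\Pr_s(Xs=0)$. We condition $\mu_0$ so that no input is much more likely than another to be an outlier.

**Lemma 4.4.** *There is a set $G$, decidable by a circuit of size $\mathrm{poly}(N)$, with $\mu_0(G)\ge\varepsilon/(2d^2)$, such that $\mu=\mu_0(\cdot\mid G)$ has the following properties. The number $\bar\rho=\mu(Xs=0)$ does not depend on $s$, and*
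$$\varepsilon\le\bar\rho\le4N^{-1+2\eta/5},\qquad\rho(X)\le(1+1/d)\,\bar\rho\quad\text{for all }X\in G.$$

Write $\mu_s^{\rm out}=\mu(\cdot\mid Xs=0)$ and $\mu_s^{\rm in}=\mu(\cdot\mid Xs\ne0)$.

**Manufacturing inliers.** For $z\in\mathbb Z_q$, let $|z|$ be its distance to $0$ modulo $q$. Call $v\in\mathbb Z_q$ *bad* if $|zv|<q/B$ for some integer $1\le z\le16d^2$. Call $\xi\in\mathbb Z_q^k$ *good* if at least one of its entries is not bad. Let $M=\lfloor q/(8d^2)\rfloor$ and $I=\{z\in\mathbb Z_q:|z|>q/4\}$.

The *forward experiment* independently draws a uniform good $\xi$, a matrix $X\sim\mu_0$ and a vector $\zeta\sim U_M^d$, and sets
$$u=X^\top\xi+\zeta\pmod q.$$
Let $H_s$ be the law of $X$ conditioned on $X\in G$ and $\langle u,s\rangle\in I$.

**Lemma 4.5.** *(a) For every $s$, the law $H_s$ has a density with respect to $\mu_s^{\rm in}$, and this density is uniformly $1\pm O(p)$.*

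*(b) There is a randomised $\mathrm{poly}(N)$-time map $\mathrm{Lift}$, not depending on $s$, with the following property. For uniform $u\in\mathbb Z_q^d$, the pair $(u,\mathrm{Lift}(u))$ is within total variation distance $dq4^{-d}$ of the pair $(u,X)$ in the forward experiment.*

We also need a form of the leftover hash lemma [15].

**Lemma 4.6.** *Let $C\in\mathbb Z_q^{\lambda\times d}$ and $s\in\{\pm1\}^d$ be independent and uniform. For fixed $X$, put $\hat\rho(X)=\Pr(Xs=0\mid C,Cs)$. Then*
$$\mathbb E\,|\hat\rho(X)-\rho(X)|\le\nu:=2^{1-d/4}.$$

**The hard instances.** Put $\kappa=\varepsilon/\bar\rho\in[\varepsilon,1]$, and define
$$W_s=(1-\kappa)H_s+\kappa\mu,\qquad H'_s=\frac{(1-\kappa)H_s+(\kappa-\varepsilon)\mu_s^{\rm in}}{1-\varepsilon}.$$
Since $\mu=(1-\bar\rho)\mu_s^{\rm in}+\bar\rho\mu_s^{\rm out}$, Lemma 4.5(a) gives
$$W_s=(1-\varepsilon)H'_s+\varepsilon\mu_s^{\rm out},\qquad\frac{dH'_s}{dH_s}=1\pm O(p).\tag{4}$$

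Fix secrets $s_1,\dots,s_K$. An input consists of a uniform *block* $j\in[K]$ and a matrix $X$, drawn as follows.

- For an outlier, $X\sim\mu_{s_j}^{\rm out}$.
- For an inlier, $X\sim H'_{s_j}$ if $n\le m$, and $X\sim H_{s_j}$ if $n>m$. Its label is $1$.

The learner sees
$$\Phi(j,X)=\mathbf e_j\otimes\bigl(1,\mathrm{vec}(X^\top X)\bigr)/R,$$
where $\mathbf e_j$ is a standard basis vector. This has dimension $K(d^2+1)\le\gamma^{-2}$, and we pad it with zeros. Its norm is at most $1$, because $\|X^\top X\|_F\le\|X\|_F^2\le kd^3B^2$.

The vector $w=\sum_j\mathbf e_j\otimes(1/2,-\mathrm{vec}(s_js_j^\top))$ has norm at most $2d\sqrt K$, and
$$\langle w,\Phi(j,X)\rangle=\bigl(1/2-\|Xs_j\|^2\bigr)/R.$$
As $Xs_j$ is an integer vector, the instance is separated with margin at least $1/(4dR\sqrt K)\ge\gamma$.

## 5 Discussion and future work

Under LWE, separation between inliers and outliers does not let efficient learners use wild data at the statistically attainable rate. In the worst case, they must either square the dependence on the rarity of outliers in *both* samples, or annotate essentially as many points as a passive supervised learner. An efficient method with a better guarantee must therefore assume more than a linear margin, a known mixing proportion and a strictly inlier set.

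Our bounds are asymptotic and worst-case. They do not show that the embeddings produced by image models are hard, and it would be useful to find checkable properties of an embedding that restore the rate $\varepsilon^{-1}$. We also leave open the subpolynomial factors, and margins between inverse polylogarithmic and constant.

## Appendix A: Proofs

### A.1 Upper bounds

**Proof of Lemma 3.1.** Adding the rejections of $r$ to those of $r_{\rm sc}$ cannot increase the misclassification term, and it increases the false positive rate by at most $\mathrm{fp}(r)$. The combined false negative rate is at most $\mathrm{fn}(r)$. Finally, $\inf L_{\rm scod}\ge\inf L_{\rm sc}$. ∎

**Proof of Lemma 3.2.** Put $Z_r=2r(x)-r(x')+r_{w^*}(x')$, and let $\bar Z_r$ be its sample mean. The last term does not depend on $r$, so $\hat r$ minimises $\bar Z_r$. We have
$$z_r:=\mathbb EZ_r=(1+\varepsilon)\mathrm{fp}(r)+\varepsilon\,\mathrm{fn}(r)\in[\mathrm{err}(r),\,2\,\mathrm{err}(r)].$$
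Also $|Z_r|\le3$ and $\mathbb E|Z_r|\le3\,\mathrm{err}(r)$, so $\mathbb EZ_r^2\le9z_r$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $\mathbb Ee^{-Z_r/18}\le e^{-z_r/36}$. Hence
$$\mathbb E\exp\Bigl(\tfrac T{18}\bigl(z_r/2-\bar Z_r\bigr)\Bigr)\le1.$$
Summing over $r$ and applying Jensen's inequality gives $\mathbb E\max_r(z_r/2-\bar Z_r)\le18\ln|\mathcal G|/T$. As $\mathbb E\bar Z_{\hat r}\le\min_rz_r$, it follows that
$$\mathbb Ez_{\hat r}\le2\min_rz_r+36\ln|\mathcal G|/T.\qquad∎$$

**Proof of Theorem 3.3.** We use two standard facts.

- On points of the unit ball separated with margin $\gamma$, the perceptron makes at most $\gamma^{-2}$ updates [20].
- Let $f$ be convex on the unit ball, with unbiased subgradient estimates of norm at most $3$. With the start and step size of Algorithm 1, the average iterate satisfies $\mathbb Ef(\bar w)\le\min f+3/\sqrt T$ [22, Chapter 14].

(a) Let $\mathcal G$ contain $r_w$ for every signed sum $w$ of at most $\gamma^{-2}$ points from the first $T$ pairs. Then $\ln|\mathcal G|\le\gamma^{-2}\ln(4T+1)$.

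For the analysis only, run the perceptron through these pairs using each point's true status. Whenever a pair contains a misclassified point, update on one such point. Every iterate gives a rejector in $\mathcal G$. Given the current iterate $w$, an update occurs with probability at least
$$\max\{\mathrm{fp}(r_w),\,\varepsilon\,\mathrm{fn}(r_w)\}\ge\mathrm{err}(r_w)/2.$$
Therefore $\mathbb E\min_{\mathcal G}\mathrm{err}\le2/(\gamma^2T)$. Now apply Lemma 3.2 to the remaining pairs.

(b) Some grid value satisfies $\varepsilon\le\varepsilon'\le\varepsilon+1/\sqrt T$. For this value, the vector in step 1 has norm at most $3$. Its expectation is a subgradient of the convex function
$$f(w)=\mathbb E_{\rm in}(\gamma+\langle w,x\rangle)_++\varepsilon\,\mathbb E_{\rm out}(\gamma-\langle w,x\rangle)_++(\varepsilon'-\varepsilon)\,\mathbb E_{\rm in}(\gamma-\langle w,x\rangle)_+.$$
Here $f(w^*)\le2/\sqrt T$ and $f(w)\ge\gamma\,\mathrm{err}(r_w)$. So $\mathbb E\min_{\mathcal G}\mathrm{err}\le5/(\gamma\sqrt T)$. Apply Lemma 3.2, using $\ln\lceil\sqrt T\rceil\le\sqrt T$ and $\gamma\le1$.

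(c) Given $w$, the next annotated point causes an update with probability $(1-\varepsilon)\mathrm{fp}(r_w)+\varepsilon\,\mathrm{fn}(r_w)\ge\mathrm{err}(r_w)/2$. Sum over the $\ell$ rounds. ∎

### A.2 The construction

By (2), $2^{-d/4}$ is smaller than every inverse polynomial in $N$. We use this freely.

**Proof of (3).** Since $k\le\log_2N\le d$, we have
$$4dR=8kd^{2A+4}\le d^{2A+6}\le\min\{1/\gamma,\;N^{\eta/20}\}.$$
Thus $K\ge1$ and $K\ge\gamma^{-2}N^{-\eta/10}/2\ge\gamma^{-2}N^{-\eta/5}$.

By maximality of $k$, we have $(2d^2B)^k>N/(4d^2B)\ge N^{1-\eta/20}$. In particular, $k\ge1$. For $d\ge48$,
$$\frac B{48d^2}\ge d^{A-3}\ge(d^{A+3})^{1-\eta/10}\ge(2d^2B)^{1-\eta/10}.$$
Raising this to the power $k$ gives $1/p\ge N^{(1-\eta/20)(1-\eta/10)}\ge N^{1-\eta/5}$. ∎

**Proof of Lemma 4.4.** Fix $s$ and split one entry of $Xs$ into two sums of $d/2$ terms. Under $\mu_0$, these sums are independent, identically distributed and symmetric, and each takes at most $d^2B+1$ values. They therefore cancel with probability at least $1/(d^2B+1)$. The rows are independent, so
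$$\mathbb E_{\mu_0}\rho\ge(2d^2B)^{-k}\ge2\varepsilon.$$

Now let $s'\ne\pm s$. If $Xs=Xs'=0$, then two disjoint nonempty signed sums vanish in each row: one over the columns where $s$ and $s'$ agree, and one over the other columns. Each sum contains an independent uniform variable on $2B+1$ values, so each vanishes with probability at most $1/B$. Hence
$$\mathbb E_{\mu_0}\rho^2\le B^{-2k}+2^{1-d}\le2p^2,$$
where we used $p\ge B^{-k}\ge1/N$.

Put $t=4p^2/\varepsilon$. Values $\rho>t$ contribute at most $2p^2/t=\varepsilon/2$ to $\mathbb E_{\mu_0}\rho$, and values $\rho<\varepsilon$ contribute at most $\varepsilon$. Since $\rho\le1$, it follows that $\mu_0(\varepsilon\le\rho\le t)\ge\varepsilon/2$.

Cover $[\varepsilon,1]$ by at most $d^2$ intervals whose endpoints have ratio $1+1/d$. For one of these intervals, the set $G$ of matrices with $\rho(X)$ in both that interval and $[\varepsilon,t]$ has mass at least $\varepsilon/(2d^2)$.

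Both $\rho$ and $\mu_0$ are invariant under flipping the signs of columns, and so $\mu$ is too. Therefore $\mu(Xs=0)$ is the same for every $s$, and it equals $\mathbb E_\mu\rho$. The stated inequalities follow from the definition of $G$ and from (3).

Finally, $\rho(X)$ can be computed exactly by dynamic programming over the columns, since the partial sums take at most $(2d^2B+1)^k\le N^2$ values. The thresholds defining $G$ are built into the circuit. ∎

**Proof of Lemma 4.5.** (a) For each $1\le z\le16d^2$, multiplication by $z$ permutes $\mathbb Z_q$. So the fraction of bad scalars is at most
$$16d^2\,(2q/B+1)/q\le48d^2/B.$$
A uniform $\xi\in\mathbb Z_q^k$ therefore fails to be good with probability at most $p$.

We have $\langle u,s\rangle=\langle\xi,Xs\rangle+\langle\zeta,s\rangle$ and $|\langle\zeta,s\rangle|\le d^2M\le q/8$. If $Xs=0$, then $\langle u,s\rangle\notin I$.

If $Xs\ne0$, then $Xs$ is also nonzero modulo $q$, since its entries have size at most $d^2B<q$. For $\xi$ uniform on all of $\mathbb Z_q^k$, the value $\langle u,s\rangle$ would then be uniform on $\mathbb Z_q$. Conditioning $\xi$ to be good changes any probability by at most $p$. Thus
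$$\bigl|\Pr(\langle u,s\rangle\in I\mid X)-|I|/q\bigr|\le p\qquad\text{whenever }Xs\ne0.\tag{5}$$
Since $|I|/q\ge1/3$, Bayes' rule gives (a).

(b) Suppose $V\sim U_{M'}$ and $|z|\ge q/M'$. Summing a geometric series gives
$$\bigl|\mathbb Ee^{2\pi izV/q}\bigr|\le\bigl((2M'+1)\,|\sin(\pi z/q)|\bigr)^{-d}\le4^{-d}.\tag{6}$$

Fix a good $\xi$. The coordinates of $u$ are independent. The Fourier coefficient of one coordinate at $z\ne0$ is a product, with one factor from $\zeta$ and one from each entry of the corresponding column of $X$.

- If $|z|\ge q/M$, then (6) bounds the factor from $\zeta$.
- Otherwise $1\le|z|\le16d^2$. An entry $\xi_i$ that is not bad satisfies $|z\xi_i|\ge q/B$, and (6) bounds its factor.

So every nontrivial Fourier coefficient is at most $4^{-d}$ in modulus. By Fourier inversion, each value of each coordinate has probability within $4^{-d}$ of $1/q$. Given $\xi$, the vector $u$ therefore has full support and is within $dq4^{-d}$ of uniform.

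Define $\mathrm{Lift}(u)$ by drawing a uniform good $\xi$, and then drawing $X$ from its conditional law given $(\xi,u)$ in the forward experiment. The distance bound follows. The columns of $X$ are conditionally independent, and each has at most $(2dB+1)^k\le N$ possible values. Their conditional probabilities can be tabulated in time $\mathrm{poly}(N)$. ∎

**Proof of Lemma 4.6.** For $f:\{\pm1\}^d\to[0,1]$, put $g_C(z)=\mathbb E_s[f(s)\mathbf 1(Cs=z)]$. Since $q$ is an odd prime, distinct sign vectors collide under $C$ with probability $q^{-\lambda}$. So
$$\mathbb E_C\sum_z\bigl(g_C(z)-q^{-\lambda}\mathbb Ef\bigr)^2=\mathbb E_C\sum_zg_C(z)^2-q^{-\lambda}(\mathbb Ef)^2\le2^{-d}.$$
By Cauchy–Schwarz and $\lambda\log_2q\le\lambda^2=d/2$,
$$\mathbb E_C\sum_z\bigl|g_C(z)-q^{-\lambda}\mathbb Ef\bigr|\le\sqrt{q^\lambda2^{-d}}\le2^{-d/4}.$$
For $f(s)=\mathbf 1(Xs=0)$, the quantity to be bounded is $\mathbb E_C\sum_z|g_C(z)-\Pr_s(Cs=z)\,\mathbb Ef|$. Apply the last display to this $f$ and to $f\equiv1$, and use the triangle inequality. ∎

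### A.3 The lower bound

**Proof of Theorem 4.1.** First let $\delta=1$.

Draw the secrets independently and uniformly. Draw an independent uniform block $J$, and put $s=s_J$. Let $r_J(X)$ be the probability that the learned rejector rejects $\Phi(J,X)$, and define
$$\Delta=\mathbb E_{X\sim\mu_s^{\rm out}}r_J(X)-\mathbb E_{X\sim\mu}r_J(X).$$
The inlier law in each block is within total variation distance $O(p)+\bar\rho=o(1)$ of $\mu$. Hence
$$\mathbb E[1-\mathrm{fp}(\hat r)-\mathrm{fn}(\hat r)]\le\mathbb E\Delta+o(1).\tag{7}$$
We bound $\mathbb E\Delta$ by changing the experiment five times.

*Game 1: remove the annotations in block $J$.* Answer every annotation request in block $J$ with "inlier, label $1$". Let $\ell_0=\lceil N^{1-\eta/2}\rceil$. Let $E$ be the event that one of the first $\ell_0$ such answers is false.

In the original experiment, $J$ is independent of the learner's run. By (1) and (3), the expected number of requests in block $J$ is at most $\ell/K\le N^{1-4\eta/5}$. This number therefore exceeds $\ell_0$ with probability $o(1)$.

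Run both experiments on the same data and coins. They coincide unless that unlikely event or $E$ occurs. Since $|\Delta|\le1$, the original value of $\mathbb E\Delta$ is at most $\mathbb EY+o(1)$, where
$$Y=\Delta+2\cdot\mathbf 1_E$$
is evaluated in Game 1. Each further change will alter $\mathbb EY$ by $o(1)$.

*Game 2: perturb the smaller sample.* In block $J$, draw clean matrices from $H_s$ and wild matrices from $W_s$.

By (4), the wild law is unchanged if $n\le m$, and the clean law is unchanged if $n>m$. Consider the other sample, conditionally on $J$ and the secrets. The density of one draw changes by a factor $1\pm O(p)$ on a set of mass $1/K$, and nowhere else. Its $\chi^2$-divergence, and hence its Kullback–Leibler divergence, is $O(p^2/K)$. By Pinsker's inequality, (1) and (3), the total variation distance between the two games is
$$O\Bigl(\sqrt{\min\{n,m\}\,p^2/K}\Bigr)=O(N^{-\eta/5}).$$

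From now on, generate each draw from $W_s$ using $\mu$ with probability $\kappa$, and $H_s$ otherwise. Call wild draws of the first kind *plain*. Draws from $H_s$ are never outliers. So $E$ is the event that one of the first $\ell_0$ requests in block $J$ concerns a plain draw with $Xs=0$. We take this as the definition of $E$ in the remaining games.

*Game 3: generate $H_s$ by lifting.* Draw uniform $u_1,\dots,u_{T_0}\in\mathbb Z_q^d$, and put $X_i=\mathrm{Lift}(u_i)$. Keep $X_i$ if $X_i\in G$ and $\langle u_i,s\rangle\in I$. Use the kept matrices, in order, wherever block $J$ needs a draw from $H_s$. If they run out, use a fixed matrix.

By Lemma 4.5(b), the pairs $(u_i,X_i)$ are jointly within $T_0dq4^{-d}=o(1)$ of independent runs of the forward experiment. In those runs, the kept matrices have law $H_s$. By (5), each is kept with probability at least
$$\mu_0(G)(1-\bar\rho)(1/3-p)\ge\varepsilon/(8d^2).$$
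The number kept is thus binomial with mean at least $N(n+m+1)/8$. It is at least $n+m$ with probability $1-o(1)$.

*Game 4: use LWE.* Replace the uniform vectors by
$$u_i=C^\top b_i+e_i,$$
where $C\in\mathbb Z_q^{\lambda\times d}$ and $b_i\in\mathbb Z_q^\lambda$ are uniform, and $e_i\sim\chi_\lambda^d$. By a hybrid argument over the $d$ columns of $C$, circuits of size $\mathrm{poly}(N)$ distinguish these vectors from uniform ones with advantage $o(1)$.

Given the $u_i$, such a circuit can perform the rest of the experiment, because it chooses $J$ and all the secrets itself. It samples $\mu$, $\mu_{s_j}^{\rm in}$, $\mu_{s_j}^{\rm out}$ and $H_{s_j}$ by rejection, and every acceptance probability is at least $1/\mathrm{poly}(N)$. Truncating the loops and rounding probabilities adds $o(1)$ total error.

The circuit then runs the learner, checks $E$, and evaluates the rejector on one fresh draw from each of $\mu_s^{\rm out}$ and $\mu$. This gives an unbiased estimate of $Y$ with values in $[-1,3]$. After rescaling, the estimate can serve as the circuit's acceptance probability. So $\mathbb EY$ changes by $o(1)$.

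*Game 5: use only the hash of the secret.* Replace the test $\langle u_i,s\rangle\in I$ by the test $\langle b_i,Cs\rangle\in I$.

The two tested values differ by $\langle e_i,s\rangle$, which has size at most $d\lambda$. Except with probability $q^{-\lambda}$ we have $Cs\ne0$, and then $\langle b_i,Cs\rangle$ is uniform. The tests can disagree only when this value is within $d\lambda$ of one of the two boundary points of $I$. So the games differ with probability at most
$$q^{-\lambda}+6T_0d\lambda/q=o(1).$$

*Analysis of Game 5.* Let $\mathcal V$ collect all the underlying randomness other than $(C,s)$. It includes $J$, the other secrets, the $b_i$ and $e_i$, the plain draws, and all coins used in sampling and training. It is independent of $(C,s)$.

The learner's data, requests and output are now functions of $(\mathcal V,C,Cs)$. Conditionally on these variables, any given $X$ satisfies $Xs=0$ with probability $\hat\rho(X)$. The density of $\mu_s^{\rm out}$ with respect to $\mu$ is $\mathbf 1(Xs=0)/\bar\rho$. Lemmas 4.4 and 4.6 therefore give
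$$\mathbb E\Delta=\mathbb E\,\mathbb E_{X\sim\mu}\Bigl[r_J(X)\Bigl(\frac{\hat\rho(X)}{\bar\rho}-1\Bigr)\Bigr]\le\frac1d+\frac\nu{\bar\rho}=o(1).$$

Likewise, the conditional probability of $E$ is at most the sum of $\hat\rho(X)$ over at most $\ell_0$ plain draws. For each of them,
$$\hat\rho(X)\le2\bar\rho+|\hat\rho(X)-\rho(X)|.$$
There are at most $m$ plain draws in total, and they are independent of $(C,s)$. Summing the last term over all of them gives
$$\Pr(E)\le2\ell_0\bar\rho+m\nu=O(N^{-\eta/10})+m\nu=o(1).$$

Thus $\mathbb EY\le o(1)$ in Game 5, and hence in Game 1. By (7), the expected detection error is at least $1-o(1)$ on average over the secrets. Some choice of secrets attains this bound, which proves the case $\delta=1$.

*General $\delta$.* Put $\omega=\varepsilon(1-\delta)\le1/2$ and $\tilde\varepsilon=\theta/(1-\omega)\in[\theta,2\theta]$. Use the construction with outlier fraction $\tilde\varepsilon$, and with $\eta/2$ and $2a_2$ in place of $\eta$ and $a_2$. Its hypotheses hold for small $\theta$.

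The point $x_0=\Phi(1,0)$ lies on the outlier side with margin $\gamma$ for every choice of secrets. Let $\mathbb P'_{\rm out}$ draw from $\mathbb P_{\rm out}$ with probability $\delta$, and return $x_0$ otherwise. Writing $\mathbb P_{x_0}$ for the point mass at $x_0$, we have
$$(1-\varepsilon)\mathbb P_{\rm in}+\varepsilon\mathbb P'_{\rm out}=(1-\omega)\bigl[(1-\tilde\varepsilon)\mathbb P_{\rm in}+\tilde\varepsilon\mathbb P_{\rm out}\bigr]+\omega\,\mathbb P_{x_0}.$$
So the samples and annotations of the new instance can be simulated from no more samples and annotations of the old one. Every rejector's detection error on the new instance is at least $\delta$ times its detection error on the old one. Applying the case $\delta=1$ to the simulating learner completes the proof. ∎

**Proof of Corollary 4.2.** The constant classifier $h\equiv1$, together with $r_{w^*}$, has zero risk and rejects exactly an $\varepsilon$ fraction of $\mathbb P_{\rm mix}$. Part (a) follows from
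$$L_{\rm scod}\ge\min\{c_{\rm in},c_{\rm out}\}\,(\mathrm{fp}+\mathrm{fn}).$$
In part (b), $\varepsilon=\theta\to0$, and the budget gives $\mathbb E\,\mathrm{fp}\le b_{\rm rej}+o(1)$. Theorem 4.1 then gives $\mathbb E[1-\mathrm{fn}]\le b_{\rm rej}+o(1)$. ∎

**Proof of Corollary 4.3.** Suppose such an algorithm exists, and put $\varepsilon=4\alpha/(\beta(1-2\beta))$. Choose $\omega\in(0,1)$ with
$$\frac{\omega(1-\varepsilon)}{1-\omega\varepsilon}=\frac\beta{1-\beta}.$$
The left side is at most $\omega$, so $\omega\ge\beta$.

Given any $\gamma$-separated instance with outlier fraction $\varepsilon$, generate binary examples as follows. With probability $\omega$, take a wild point, and label it $1$ with probability $1-\beta$ and $0$ otherwise. With probability $1-\omega$, take a clean inlier and label it $0$.

Given the input, an outlier receives label $0$ with probability $\beta$. By the choice of $\omega$, an inlier receives label $1$ with probability $\beta$. These examples therefore follow a $\gamma$-margin halfspace with random classification noise $\beta$. The excess error of a hypothesis $r$ is
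$$(1-2\beta)\bigl[(1-\omega\varepsilon)\mathrm{fp}(r)+\omega\varepsilon\,\mathrm{fn}(r)\bigr]\ge4\alpha\,\bigl(\mathrm{fp}(r)+\mathrm{fn}(r)\bigr).$$

The algorithm thus attains detection error at most $1/4$ with probability at least $2/3$. Detection error never exceeds $2$, so its expectation is at most $\frac23\cdot\frac14+\frac13\cdot2=\frac56$. This contradicts Theorem 4.1 with $\delta=1$ and $\ell=0$, and with $\eta/2$ and $2a_2$ in place of $\eta$ and $a_2$. ∎
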